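# Sharp bounds from event counts on the correlation of log-rank statistics for progression-free and overall survival

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed testing procedures for progression-free survival (PFS) and overall survival (OS) gain power from the correlation of the two log-rank statistics. Within one endpoint, correlations follow from event counts. Across endpoints, they are derived from a model or estimated from patient-level data. We ask what the counts alone reveal. We assume the null hypothesis for both endpoints, continuous event time distributions, and independent recruitment and drop-out, but no Markov property.

We determine the exact range of the asymptotic correlation, over all joint laws and follow-up patterns, given the numbers of PFS events, deaths and patients with both, and a bound on the cumulative incidence. The familiar shared-events formula is the upper end, and the lower end is an explicit dilogarithm expression. For a common cutoff we also incorporate deaths without progression. There, the incidence bound excludes a negative correlation exactly when it is at most $1-1/e$. Without such a bound, about 82% of the PFS events must be deaths to exclude it. If progression is not a favourable sign in any landmark analysis, the sharp lower bound is the shared-events formula restricted to deaths without progression.

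Under the usual normal approximation, the lower bounds yield the most liberal valid count-based final boundary for a two-stage closed test. We also derive a criterion for consonance and a range for trial planning.

## 1 Introduction

A trial with the two primary endpoints PFS and OS has to control the family-wise error rate (FWER). Danzer et al. (2025) showed how to exhaust this level in event-driven group-sequential designs. They estimate the covariance of the log-rank statistics, building on Wei and Lachin (1984) and Lin (1991), and insert it into the closed test (Marcus et al., 1976) of Anderson et al. (2022). They also point out that illness-death models with similar marginal curves can have different correlations.

In the applications of Anderson et al. (2022), which concern repeated analyses, overlapping populations and shared controls, no such estimate is needed. The correlation is the number of shared events divided by the geometric mean of the two event numbers. Anyone with a table of counts can therefore reproduce the boundaries. We ask how much of this survives for PFS and OS: **which correlations are compatible with a given table of event counts?** Two candidates for the shared events suggest themselves, namely the patients with both events and the deaths without progression. It is not obvious how either relates to the true correlation, or even that the correlation is positive.

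Earlier work computes or estimates the correlation for one joint law at a time. Sugimoto et al. (2013) use copula models, and Royston et al. (2011) multiply a square root of event numbers by an empirical factor. Sørensen et al. (2026) give a nonparametric estimator from patient-level data that also applies under alternatives. The correlation of the event times themselves was studied by Meller et al. (2019) and by Fleischer et al. (2009), who bound it below by the ratio of the medians within their exponential model. Without censoring, our problem reduces to the correlation of two exponential variables, with range $[1-\pi^2/6,\,1]$ (Moran, 1967). We know of no sharp bounds in terms of the counts of a censored trial.

Our starting points are classical. They are the covariance of two marginal martingales (Prentice and Cai, 1992), Hoeffding's covariance identity (see Lehmann, 1966), and the Fréchet bound for a copula with one prescribed value (Nelsen, 2006, Theorem 3.2.3). These handle a single follow-up time. In a trial, however, the counts are aggregated over unknown and unequal follow-up times. The main step is to show, by monotonicity and concavity, that unequal follow-up cannot make the correlation smaller than the worst case with equal follow-up.

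Section 2 presents the bounds and Section 3 turns them into critical values. Numerical examples follow in Section 4, practical issues in Section 5 and a discussion in Section 6. Formal statements and proofs are in the Supplementary Material.

## 2 Range of the correlation between PFS- and OS-test statistics

The indices 1 and 2 refer to PFS and OS. A patient enters at calendar time $R\ge0$, receives treatment $Z\in\{0,1\}$ with $\mathbb P[Z=1]=\gamma\in(0,1)$, and has event times $T_1\le T_2$ and a drop-out time $C$. We assume that $(R,C)$ is independent of $(Z,T_1,T_2)$. PFS is analysed at calendar time $t_1$ and OS at $t_2\ge t_1$. In an event-driven design, these are the limits of the random cutoffs.

Under the intersection hypothesis $H_{0,\mathrm{global}}$, each $T_k$ has the same survival function $S_k$ in both arms. We take $S_k$ continuous with $S_k(0)=1$ and put
$$\Lambda_k=-\log S_k,\quad C_k=C\wedge(t_k-R)_+,\quad \Delta_k=\mathbb 1_{T_k\le C_k},\quad M_k=\Delta_k-\Lambda_k(T_k\wedge C_k).$$
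The log-rank numerators have the standard expansion
$$U_k=n^{-1/2}\sum_{i=1}^n(Z_i-\gamma)M_{k,i}+o_{\mathbb P}(1).\tag{1}$$
See Lin (1991) for fixed cutoffs, and the proof of Theorem 1 of Danzer et al. (2025) for converging event-driven cutoffs. Our object is the correlation $\rho$ of the leading terms in (1).

From now on, probabilities are weighted by $(Z-\gamma)^2/\{\gamma(1-\gamma)\}$. This preserves $S_1$, $S_2$ and the independence of follow-up, and it allows different joint laws in the two arms. Under 1:1 allocation the weight is 1, so pooled blinded counts suffice. The expected counts per patient are

- $d_k=\mathbb P[\Delta_k=1]>0$, the events of endpoint $k$;
- $s=\mathbb P[\Delta_1=\Delta_2=1]$, the patients with both events;
- $q=\mathbb P[T_2\le C_1]$, the deaths by the first cutoff;
- $b=\mathbb P[T_1=T_2\le C_1]$, the deaths without progression by the first cutoff.

Thus $b\le q\le s$. Write $x=d_1-s$, $y=d_2-s$ and $N=x+y+s$. Since $\mathbb E M_k^2=d_k$,
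$$\rho=\frac{\kappa}{\sqrt{d_1d_2}},\qquad \kappa=\mathbb E[M_1M_2].$$

The count-based bounds on $\rho$ below depend only on ratios of counts. We call an interval *sharp* if each of its points is attained by an illness-death model and a follow-up pattern that satisfy the stated assumptions and have counts proportional to the given ones. Neither the sample size nor the recruitment scheme is prescribed.

### 2.1 No assumption on the dependence

We describe the maturity of the trial by a number $\theta\in(0,1]$ such that
$$\mathbb P[\Delta_1+\Delta_2\ge1\mid C_1,C_2]\le\theta\quad\text{almost surely.}\tag{M}$$
This holds if $1-S_1(t_2)\le\theta$, and it is no restriction if $\theta=1$. Let $\mathrm{Li}_2(z)=\sum_{j\ge1}z^j/j^2$ and $W=1+w$, and define
$$\begin{aligned}D_w(x,y)={}&W\Big[\frac{\pi^2}{6}-\mathrm{Li}_2\Big(\frac{x+w}{W}\Big)-\mathrm{Li}_2\Big(\frac{y+w}{W}\Big)\Big]\\&-W\log W\,\log\frac{W}{(x+w)(y+w)}-w\log(x+w)\log(y+w).\end{aligned}$$
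For $w=0$ the second line is read as zero. Theorem 1 shows that, under (M),
$$s-\frac N\theta\,D_{1-\theta}\Big(\frac{\theta x}N,\frac{\theta y}N\Big)\;\le\;\kappa\;\le\;s,\tag{2}$$
and that this interval is sharp given $(d_1,d_2,s)$ with $s>0$. The inequalities hold for any two endpoints, ordered or not.

Hence the shared-events formula $s/\sqrt{d_1d_2}$ never underestimates the correlation, and it becomes exact as $\theta\to0$. Without any information on maturity, the lower bound for $\kappa$ is
$$s-N\Big[\frac{\pi^2}6-\mathrm{Li}_2\Big(\frac xN\Big)-\mathrm{Li}_2\Big(\frac yN\Big)\Big].$$

At a common cutoff $t_1=t_2$ we have $y=0$ and $N=d_1$. The triple $(d_1,d_2,b)$ is then equivalent to the three transition counts of the illness-death model. Let
$$B_w(\beta)=\int_0^\beta\!\!\int_0^\beta\frac{\min(i,h,\beta-i,\beta-h)}{(w+i)(1-h)}\,di\,dh.$$
By Theorem 2, the sharp interval given all three counts is
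$$s-\frac N\theta\Big[D_{1-\theta}\Big(\frac{\theta x}N,0\Big)-B_{1-\theta}\Big(\frac{\theta b}N\Big)\Big]\;\le\;\kappa\;\le\;s.\tag{3}$$

Corollary 1 settles the sign at a common cutoff. Condition (M) forces $\rho\ge0$ if and only if $\theta\le1-1/e\approx0.632$. For $\theta=1$, the proportion $b/d_1$ forces $\rho\ge0$ if and only if it is at least $\beta^*\approx0.818$. So the statistics can be negatively correlated even if four out of five PFS events are deaths.

### 2.2 Progression is not a favourable sign

Much more can be said under the landmark condition
$$\mathbb P[T_1>u,\,T_2>v]\;S_2(u)\ \ge\ S_1(u)\,S_2(v)\qquad(0\le u\le v).\tag{L}$$
It says that, among patients alive at time $u$, the survival curve of the progression-free lies on or above that of the progressed. The condition is linear in the joint law, so it suffices that it holds in each arm.

In a Markov model, (L) holds if the death intensity after progression, $\lambda_{12}$, is everywhere at least the death intensity before progression, $\lambda_{02}$. Indeed, the progressed then die at rate $\lambda_{12}$ and the others at a rate no larger.

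Theorem 3 shows that (L) implies
$$\frac{b}{\sqrt{d_1d_2}}\;\le\;\rho\;\le\;\frac{s}{\sqrt{d_1d_2}},\tag{4}$$
and that this is sharp given all of $(d_1,d_2,s,q,b)$ with $s>0$. The two candidate formulas of the introduction are thus exactly the two ends of the possible range.

The same theorem gives bounds that need only the marginal curves and the follow-up distribution:
$$\underline\kappa:=\mathbb E[\Lambda_2(T_1\wedge C_1)]\;\le\;\kappa\;\le\;\overline\kappa:=\mathbb E\big[\min\{1-S_1(C_1),\,1-S_2(C_2)\}\big].\tag{5}$$

## 3 Spending the type I error level on the basis of event counts

Consider the design in Section 3.1 of Danzer et al. (2025). The intersection hypothesis is tested with PFS at local level $\alpha_1<\alpha$ at the first analysis, and with OS at the second. For a standard bivariate normal vector $(G_1,G_2)$ with correlation $r$, define the second local level $\ell(r)$ by
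$$\mathbb P_r\big[G_1\le\Phi^{-1}(\alpha_1)\ \text{ or }\ G_2\le\Phi^{-1}(\ell(r))\big]=\alpha.\tag{6}$$
The derivative of a bivariate normal orthant probability with respect to $r$ is the density at its corner (Plackett, 1954). At a fixed local level, the probability in (6) therefore decreases strictly in $r$. Consequently $\ell$ is continuous and strictly increasing, from the Bonferroni level $\ell(-1)=\alpha-\alpha_1$ to $\ell(1)=\alpha$.

We propose to use $\ell(\hat r)$, where $\hat r$ is the lower bound for $\rho$ from (2), (3) or (4), evaluated at the observed counts. Corollary 2 shows that the closed test controls the FWER asymptotically, provided that (1) holds and that the chosen assumption, (M) or (L), is satisfied under $H_{0,\mathrm{global}}$. No larger local level is valid in the normal limit for all models with the same counts.

In contrast, inserting the shared-events formula into (6) gives a limiting level of at least $\alpha$ in every model, and more than $\alpha$ whenever $\kappa<s$. The choice $r=0$ fails whenever $\rho<0$.

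## 4 Numerical examples

Suppose there are 400 PFS events at the first analysis, 300 deaths at the second and 250 patients with both. Take $\alpha=0.025$ and $\alpha_1=0.005$. The upper bound for $\rho$ is $0.72$, so no model with these counts permits a local level above $0.0227$. Evaluating (2) and (6) gives the following values.

| Maturity bound $\theta$ | 0.2 | 0.4 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|
| Sharp lower bound for $\rho$ | 0.63 | 0.50 | 0.30 | −0.05 | −0.79 |
| Local level for OS | 0.0220 | 0.0213 | 0.0205 | 0.0201 | 0.0200 |

At $\theta=0.2$, the counts alone secure about three quarters of the largest conceivable increase over the Bonferroni level. In a mature trial, an assumption such as (L) or patient-level data are needed.

As a plausibility check, we use Tables 1 and 3 of Sørensen et al. (2026). For two composite endpoints that contain cardiovascular death, their counts $(d_1,d_2,b)$ are $(1211,485,410)$ and $(660,485,445)$, with $s=d_2$. Formula (4) gives $[0.535,0.633]$ and $[0.787,0.857]$. Their patient-level estimates are $0.60$ and $0.85$. The comparison is informal, since those counts are projections, other deaths compete, and the estimates were not computed under the null hypothesis.

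## 5 Practical issues

### 5.1 Choice of the assumption

The choice between (M) and (L), and the value of $\theta$, should be fixed in the protocol. Condition (M) concerns incidence only and suits adjuvant and cardiovascular trials. Condition (L) suits advanced disease. It holds for seven of the eight rows of intensities in Table 1 of Danzer et al. (2025); the exception has $\lambda_{02}=0.4$ and $\lambda_{12}=0.3$.

### 5.2 Consonance of the testing procedure

Suppose that the level $\alpha_1$ is spent on OS immediately after PFS is rejected, as in the procedure EX/FIRST of Danzer et al. (2025), and let $q>0$. The elementary test of OS then has final local level $\ell(\sqrt{q/d_2})$. Their second consonance condition requires that the final local level of the intersection test does not exceed this value. As $\ell$ is strictly increasing, the condition for the test based on the true correlation is equivalent to
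$$\kappa\le\sqrt{d_1q}.$$
In words, interim PFS must be no more correlated with final OS than interim OS is.

By (2), this is guaranteed if $s^2\le d_1q$. If $s^2>d_1q$, Theorem 3 provides a model with these counts in which it fails. The test based on the lower bound in (4) always satisfies the condition, because $b\le q\le d_1$.

### 5.3 Planning of the trial

If the PFS hazard is finite and at least the OS hazard, then (5) is the exact range of $\kappa$ under (L) for given curves and follow-up (Theorem 3). This quantifies the ambiguity noted by Danzer et al. (2025).

For exponential curves with medians $m_1\le m_2$ we have $\Lambda_2=(m_1/m_2)\Lambda_1$. Hence (L) implies
$$\rho\ \ge\ \frac{m_1}{m_2}\sqrt{\frac{d_1}{d_2}}.$$
Equality holds in the model of Fleischer et al. (2009) with independent progression and death. That model is therefore least favourable for the log-rank statistics among all joint laws satisfying (L), for every follow-up distribution.

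## 6 Discussion

Event counts do not identify the correlation between the PFS and OS statistics, but they confine it to an interval that can be computed exactly. The laws attaining the lower bounds in (2) and (3) are artificial, since the earliest progressors live longest among those who progress. They show that shared deaths and the order $T_1\le T_2$ do not by themselves justify a positive correlation.

The results concern the limiting null distribution of unweighted log-rank statistics. They do not describe small samples or fixed alternatives. In large samples, a consistent estimate of $\rho$ gives a local level at least as large as ours, at the price of requiring patient-level data.

Two problems remain open. With different cutoffs and without (L), the bound (2) is valid, but we have not determined how much it improves when $b$ and $q$ are also known. We have also treated one correlation at a time, whereas designs with an early test of OS in the intersection hypothesis call for the joint range of several.

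## References

Anderson, K. M., Guo, Z., Zhao, J. and Sun, L. Z. (2022). A unified framework for weighted parametric group sequential design. *Biometrical Journal* 64, 1219–1239.

Danzer, M. F., Rufibach, K., Beyersmann, J. and Schmidt, R. (2025). Exhausting the type I error level in event-driven group-sequential designs with a closed testing procedure for progression-free and overall survival. arXiv:2512.08658.

Fleischer, F., Gaschler-Markefski, B. and Bluhmki, E. (2009). A statistical model for the dependence between progression-free survival and overall survival. *Statistics in Medicine* 28, 2669–2686.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* 37, 1137–1153.

Lin, D. Y. (1991). Nonparametric sequential testing in clinical trials with incomplete multivariate observations. *Biometrika* 78, 123–131.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.

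Meller, M., Beyersmann, J. and Rufibach, K. (2019). Joint modeling of progression-free and overall survival and computation of correlation measures. *Statistics in Medicine* 38, 4270–4289.

Moran, P. A. P. (1967). Testing for correlation between non-negative variates. *Biometrika* 54, 385–394.

Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd edition. Springer.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Prentice, R. L. and Cai, J. (1992). Covariance and survivor function estimation using censored multivariate failure time data. *Biometrika* 79, 495–512.

Royston, P., Barthel, F. M.-S., Parmar, M. K. B., Choodari-Oskooei, B. and Isham, V. (2011). Designs for clinical trials with time-to-event outcomes based on stopping guidelines for lack of benefit. *Trials* 12, 81.

Sørensen, A. L., Blanche, P., Ravn, H. and Pipper, C. (2026). A non-parametric approach for estimating the correlation between log-rank test statistics with applications to a conjunctive power calculation. arXiv:2601.03069.

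Sugimoto, T., Sozu, T., Hamasaki, T. and Evans, S. R. (2013). A logrank test-based method for sizing clinical trials with two co-primary time-to-event endpoints. *Biostatistics* 14, 409–421.

Wei, L. J. and Lachin, J. M. (1984). Two-sample asymptotically distribution-free tests for incomplete multivariate observations. *Journal of the American Statistical Association* 79, 653–661.

# Supplementary Material

## A Technical appendix

In Lemmas 1–4 we condition on $(C_1,C_2)=(c_1,c_2)$. The counts and $\kappa$ then denote conditional quantities, whose averages are the unconditional ones. If $N=0$, both residuals vanish, so assume $N>0$. Put
$$w=1-N,\qquad a_1=S_1(c_1)=y+w,\qquad a_2=S_2(c_2)=x+w.$$

Let $V_k=S_k(T_k)$, replaced by an independent uniform variable on $(0,S_k(\infty))$ if $T_k=\infty$. Each $V_k$ is uniform on $(0,1)$. Let $H$ be their joint distribution function, so that $H(a_1,a_2)=w$. Define
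$$\mu_a(du)=\delta_a(du)+\mathbb 1_{[a,1]}(u)\frac{du}u,\qquad \nu=\mu_{a_1}\otimes\mu_{a_2}-\delta_{(a_1,a_2)}.$$
Then $\nu$ is a nonnegative measure on $Q=[a_1,1]\times[a_2,1]$.

**Lemma 1.** *We have $\mathbb EM_k^2=d_k$ and*
$$\kappa=\iint H\,d\mu_{a_1}d\mu_{a_2}-1=s-\int_Q\{u\wedge v-H(u,v)\}\,d\nu.$$
*In particular $\kappa\le s$. If $H(u,v)=u\wedge v$, then $\kappa=s=d_1\wedge d_2$.*

*Proof.* Almost surely,
$$M_k=\mathbb 1_{V_k>a_k}+\log(V_k\vee a_k)=1-\int\mathbb 1_{V_k\le u}\,\mu_{a_k}(du).$$
Since $\int u\,\mu_a(du)=1$, Tonelli's theorem gives the first expression for $\kappa$.

Suppose $a_1\ge a_2$; the other case is symmetric. For $u\ge a_2$ we have $\int(u\wedge v)\,\mu_{a_2}(dv)=u-u\log u$. Integrating this against $\mu_{a_1}$ gives $2-a_1$. Hence
$$\iint(u\wedge v)\,d\mu_{a_1}d\mu_{a_2}-1=d_1\wedge d_2.$$
The special case $a_1=a_2$, $V_1=V_2$ gives the variance.

Now subtract the expression for $\kappa$. The atom at $(a_1,a_2)$ contributes $a_1\wedge a_2-w=d_1\wedge d_2-s$ to the difference, which proves the second expression. Finally, $H\le u\wedge v$. ∎

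The next lemma bounds the deficit $s-\kappa$ and provides the two properties needed for averaging over follow-up times.

**Lemma 2.** *Let $H_w(u,v)=\max(w,u+v-1)$.*

*(i) On $Q$ we have $H\ge H_w$, and $\int_Q(u\wedge v-H_w)\,d\nu=D_w(x,y)$.*

*(ii) $D_w$ is concave on $\{x,y\ge0,\ x+y\le1-w\}$.*

*(iii) $D_w(x,y)=N\,J(x/N,y/N;w/N)$, where $J(\xi,\zeta;\eta)$ is continuous and nonincreasing in $\eta\ge0$ and tends to $0$ as $\eta\to\infty$.*

*Proof.* The inequality $H\ge H_w$ follows from monotonicity of $H$ and the Fréchet bound.

Substitute $u=w+Ni$ and $v=w+Nj$. Then $u\wedge v-H_w=N\,m(i,j)$, where $m(i,j)=\min(i,j,1-i,1-j)$. The integral in (i) is therefore $N\,J(x/N,y/N;w/N)$, with
$$J(\xi,\zeta;\eta)=\int_\zeta^1\!\!\int_\xi^1\frac{m(i,j)\,dj\,di}{(\eta+i)(\eta+j)}+\int_\xi^1\frac{m(\zeta,j)\,dj}{\eta+j}+\int_\zeta^1\frac{m(i,\xi)\,di}{\eta+i}.\tag{A1}$$
These integrals are finite at $\eta=0$. The properties of $J$ in (iii) follow by dominated convergence.

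To evaluate the integral, fix $w>0$ and put $K(a_1,a_2)=\iint H_w\,d\mu_{a_1}d\mu_{a_2}-1$. As in Lemma 1, the integral equals $s-K$, and $s=W-a_1-a_2$. For $w\le u\le W-a_2$,
$$g(u):=\int H_w(u,v)\,\mu_{a_2}(dv)=u-w\log a_2+(W-u)\log(W-u).$$
Using $\frac{d}{da}\int g\,d\mu_a=g'(a)-g(a)/a$, we obtain
$$\frac{\partial K}{\partial a_1}=-1+\frac{w\log a_2-W\log(W-a_1)}{a_1},\tag{A2}$$
and symmetrically for $a_2$.

Since $\mathrm{Li}_2'(z)=-\log(1-z)/z$, the functions $s-K$ and $D_w$ have the same partial derivatives. Both vanish at $(a_1,a_2)=(1,w)$. For $D_w$ this is Euler's identity $\mathrm{Li}_2(z)+\mathrm{Li}_2(1-z)=\pi^2/6-\log z\log(1-z)$. This proves (i) for $w>0$, and letting $\eta\downarrow0$ in (A1) covers $w=0$.

Differentiating (A2) gives $\partial_1\partial_2K=w/(a_1a_2)$ and
$$a_1^2\,\partial_1^2K=-w\log a_2+W\Big\{\log(W-a_1)+\frac{a_1}{W-a_1}\Big\}.$$
The term in braces has derivative $a_1/(W-a_1)^2\ge0$ and equals $w$ at $a_1=w$. Thus $\partial_k^2K\ge w/a_k^2$ for $k=1,2$, and the Hessian of $K$ is positive semidefinite. This proves (ii) for $w>0$. For $w=0$, use the convexity of $\mathrm{Li}_2$. ∎

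Deaths without progression place a further restriction on $H$.

**Lemma 3.** *Let $c_1=c_2$ and $T_1\le T_2$. On $Q$,*
$$H\ge H_{w,b}:=\max\{H_w,\ \min(u,\,v-N+b)\}.$$
*Moreover,*
$$\int_Q(u\wedge v-H_{w,b})\,d\nu=D_w(x,0)-B_w(b)=N\,\tilde J(x/N,b/N;w/N),$$
*where $\tilde J$ has the properties in Lemma 2(iii). The function $B_w$ is convex.*

*Proof.* Choose $\tau_1,\tau_2\le c_1$ with $S_1(\tau_1)=u$ and $S_2(\tau_2)=v$. Let $P=\mathbb P[T_1\le\tau_1,T_2\le\tau_2]$, so that $H=u+v-1+P$.

If $\tau_2\le\tau_1$, then $P=1-v$ and $H=u$. If $\tau_2>\tau_1$, the event defining $P$ contains $\{T_1\le\tau_1\}\cap\{T_1=T_2\le c_1\}$. Both of these sets lie in $\{T_1\le c_1\}$, which has probability $N$. Hence $P\ge(1-u)+b-N$, that is, $H\ge v-N+b$. This proves the inequality.

With $i=u-w$ and $h=1-v$ we have $H_w=w+(i-h)_+$ and $\min(u,v-N+b)=w+\min(i,b-h)$. Therefore
$$H_{w,b}-H_w=\{\min(i,h,b-i,b-h)\}_+ .$$
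The singular part of $\nu$ lies on the lines $i=0$ and $h=d_2\ge b$, where this difference vanishes. Its integral is thus $B_w(b)$.

After the substitution leading to (A1), the function $(u\wedge v-H_{w,b})/N$ is nonnegative, at most $m$, and depends only on the rescaled coordinates and $b/N$. Hence $\tilde J$ is given by (A1) with $\zeta=0$ and this function in place of $m$. It has the same properties in $\eta$.

Finally, the integrand of $B_w(\beta)$, extended by zero, grows with $\beta$ exactly when $i\vee h<\beta<i+h$. This gives
$$B_w'(\beta)=\int_0^\beta\frac1{w+i}\log\Big(1+\frac i{1-\beta}\Big)\,di,\tag{A3}$$
which is increasing in $\beta$. ∎

**Lemma 4.** *Let $c_1\le c_2$ and $T_1\le T_2$, and assume (L). Then*
$$\kappa\ \ge\ \mathbb E\Lambda_2(T_1\wedge c_1)=\int_0^{c_1}S_1\,d\Lambda_2\ \ge\ b.$$
*The first inequality is an equality if (L) holds with equality.*

*Proof.* Let $S(u,v)=\mathbb P[T_1>u,T_2>v]$ and $\omega_k(dt)=\delta_{c_k}(dt)+\mathbb 1_{[0,c_k]}(t)\Lambda_k(dt)$. Then $M_k=1-\int\mathbb 1_{T_k>t}\,\omega_k(dt)$, and $S_k\,d\omega_k$ is the law of $T_k\wedge c_k$. Hence $\kappa=\iint S\,d\omega_1d\omega_2-1$.

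Fix $u\le c_1$ with $S_1(u)>0$. For $v\le u$ we have $S(u,v)=S_1(u)$. For $v>u$ we use (L). This yields
$$\int S(u,v)\,\omega_2(dv)\ \ge\ S_1(u)\Lambda_2(u)+\frac{S_1(u)}{S_2(u)}\Big\{\int_u^{c_2}S_2\,d\Lambda_2+S_2(c_2)\Big\}=S_1(u)\{\Lambda_2(u)+1\}.$$
Integration against $\omega_1$ proves the first inequality and its equality case. The identity that follows it is Tonelli's theorem.

For the last inequality, take a partition $(u_l)$ of $[0,c_1]$. By (L),
$$\mathbb P[u_l<T_1=T_2\le u_{l+1}]\le S_1(u_l)-S(u_l,u_{l+1})\le\frac{S_1(u_l)}{S_2(u_l)}\{S_2(u_l)-S_2(u_{l+1})\},$$
where terms with $S_2(u_l)=0$ vanish. The ratio $S_1/S_2$ is at most 1 and continuous on $\{S_2>0\}$. As the mesh tends to zero, the sum of the right-hand sides converges to $\int_0^{c_1}S_1\,d\Lambda_2$. ∎

We now return to unconditional quantities. In all constructions, both arms have the same law, there is no drop-out, and $U$ is uniform on $(0,1)$.

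**Lemma 5.** *Let $0\le b\le q\le s\le d_1$ and $y\ge0$ be given, with $s>0$. There are models with counts proportional to these that satisfy (L) and have*

*(i) $\kappa=s$ and property (M), for any prescribed $\theta\in(0,1]$;*

*(ii) $\kappa=b+\varepsilon(s-b)$, for any prescribed $\varepsilon\in[0,1]$.*

*If $y=0$ and $q=s$, one may take $t_1=t_2$.*

*Proof.* Scale the counts so that $d_1=\theta$ in (i) and $d_1=1$ in (ii). Put
$$\varphi(u)=\begin{cases}u,&u\le b,\\ 1+u-b,&b<u\le s,\\ 5+u,&u>s.\end{cases}$$
Let $T_1=U$ if $U\le d_1$ and $T_1=5+U$ otherwise. Let $T_2=\varphi(U)$, $t_1=1+q-b$ and $t_2=t_1+2$.

Patients recruited at time $0$ have the counts $b,q,s,d_1$, and none of them has a death without a PFS event at the first cutoff. Patients recruited at $t_1$ have $M_1=0$ and contribute only to $y$, each with probability $s$. Mixing the two cohorts in the ratio $s:y$ gives the required proportions. If $y=0$ and $q=s$, the second cohort is absent and $t_2=t_1$ gives the same counts.

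Both event times increase with $U$, so $\kappa=s$ by Lemma 1. Condition (L) holds because $S(u,v)=S_1(u)\wedge S_2(v)$ and $S_1\le S_2$. In each cohort the probability of any event is at most $d_1$. This proves (i).

For (ii), modify the model on $\{U>b\}$. With probability $1-\varepsilon$, replace $T_2$ by $\varphi(U')$, where $U'$ is independent and uniform on $(b,1)$. The order $T_1\le T_2$, the marginals and the counts are unchanged. Hence $\kappa$ and both sides of (L) are affine in $\varepsilon$.

At $\varepsilon=0$, condition (L) holds with equality. For $u\le b$ this is because $\{T_1>u\}=\{T_2>u\}$, and for $u>b$ it follows from independence. Lemma 4 then gives $\kappa=\int_0^{t_1}S_1\,d\Lambda_2$ in the first cohort. This equals $b$, because $S_1=S_2$ on $[0,b]$, $\Lambda_2$ is constant on $[b,1]$, and $S_1=0$ afterwards. At $\varepsilon=1$ we have $\kappa=s$, which completes the proof. ∎

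**Theorem 1.** *In the setting of Section 2, (M) implies (2). The inequalities do not require $T_1\le T_2$. For $s>0$, the interval is sharp given $(d_1,d_2,s)$.*

*Proof.* Averaging Lemma 1 gives $\kappa\le s$.

Mark quantities conditional on the follow-up $c=(c_1,c_2)$ by a subscript, and put $\eta=(1-\theta)/\theta$. By (M), $w_c/N_c\ge\eta$. Lemmas 1 and 2 give
$$s_c-\kappa_c\le N_c\,J\Big(\frac{x_c}{N_c},\frac{y_c}{N_c};\frac{w_c}{N_c}\Big)\le N_c\,J\Big(\frac{x_c}{N_c},\frac{y_c}{N_c};\eta\Big).$$
The function $J(\xi,\zeta;\eta)=D_{1-\theta}(\theta\xi,\theta\zeta)/\theta$ is concave in $(\xi,\zeta)$. Apply Jensen's inequality to the law of $c$ weighted by $N_c/N$. This gives $s-\kappa\le N\,J(x/N,y/N;\eta)$, which is the lower bound.

For sharpness, let $\theta'\in(0,\theta]$ and scale the counts so that $N=\theta'$. Recruit everyone at time $0$ and set $t_1=d_1$, $t_2=1+d_2$, $T_1=U$ and
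$$T_2=\begin{cases}1+y+d_1-U,&x<U\le d_1,\\ 1+U-d_1,&d_1<U\le N,\\ 2+U,&\text{otherwise.}\end{cases}$$
This illness-death model has the given counts and satisfies (M). For $(u,v)\in Q$ we have $S_1(1-u)=u$, $S_2(2-v)=v$ and
$$\mathbb P[T_1\le1-u,\ T_2\le2-v]=(1+w-u-v)_+ .$$
Hence $H=H_w$ on $Q$, and $\kappa=s-N\,J(x/N,y/N;(1-\theta')/\theta')$.

For $\theta'=\theta$ this is the lower bound. As $\theta'\downarrow0$, the correlation moves continuously towards the upper bound by Lemma 2(iii). Lemma 5(i) attains the upper bound itself. ∎

**Theorem 2.** *In the setting of Section 2 with $t_1=t_2$, (M) implies (3). The interval is sharp given $(d_1,d_2,b)$.*

*Proof.* By Lemmas 2 and 3, $\tilde J(\xi,\beta;\eta)$ is concave in $(\xi,\beta)$ and nonincreasing in $\eta$. The averaging argument of Theorem 1, with $\tilde J$ in place of $J$, proves (3).

For sharpness, scale the counts so that $N=\theta'\le\theta$, and let $p=N-b$. Recruit everyone at time $0$ and take the cutoff $N+p-x$. Set $T_1=U$ if $U\le N$ and $T_1=3+U$ otherwise, and
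$$T_2=\begin{cases}N+p-U,&x<U\le p,\\ U,&p<U\le N,\\ 3+U,&\text{otherwise.}\end{cases}$$
This model has the given counts and satisfies (M). For $u=w+i$ and $v=1-h$ in $Q$,
$$H(u,v)=\mathbb P[T_1>N-i,\ T_2>p+h]=\begin{cases}w+\min(i,b-h)+(i-b)_+,&h\le b,\\ w+(i-h)_+,&h>b.\end{cases}$$
This equals $H_{w,b}$, so the lower bound is attained at $\theta'=\theta$. Letting $\theta'\downarrow0$ and using Lemma 5(i) gives the rest of the interval. ∎

**Corollary 1.** *Let $t_1=t_2$.*

*(i) All models satisfying (M) have $\rho\ge0$ if and only if $\theta\le1-1/e$.*

*(ii) All models with $b/d_1=\beta$ have $\rho\ge0$ if and only if $\beta\ge\beta^*$, where $\beta^*\approx0.818$ is the unique root in $(0,1)$ of*
$$\beta\,\mathrm{Li}_2(\beta)-\tfrac12(1-\beta)\log^2(1-\beta)=\frac{\pi^2}6-1.$$

*Proof.* (i) Let $w=1-\theta>0$. As $B_w\ge0$, Theorem 2 shows that the assertion holds exactly when $K(w,a_2)\ge0$ for all $a_2\in[w,1]$. This function of $a_2$ is convex and vanishes at $1$. By (A2), its derivative there is $-1-\log w$. It is thus nonnegative on $[w,1]$ if and only if $w\ge1/e$. The class for $\theta=1$ contains all the others and therefore contains models with $\rho<0$.

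(ii) By (A3) and Landen's identity,
$$B_0'(\beta)=-\mathrm{Li}_2\Big(\frac{-\beta}{1-\beta}\Big)=\mathrm{Li}_2(\beta)+\tfrac12\log^2(1-\beta).$$
Hence $B_0$ is the left-hand side of the displayed equation, and it increases strictly from $0$ to $\pi^2/6$. With $\xi=x/d_1$, the sharp bound (3) for $\theta=1$ reads
$$\kappa/d_1\ \ge\ 1-\pi^2/6+B_0(\beta)+\mathrm{Li}_2(\xi)-\xi.$$
The right-hand side is smallest at $\xi=0$, which proves the claim. ∎

**Theorem 3.** *In the setting of Section 2, (L) implies $b\le\underline\kappa\le\kappa\le s\le\overline\kappa$. For $s>0$, the interval (4) is sharp given $(d_1,d_2,s,q,b)$.*

*If $\Lambda_1$ is finite and $\Lambda_1-\Lambda_2$ is nondecreasing, then for the given curves and any given follow-up distribution, every value in $[\underline\kappa,\overline\kappa]$ is attained under (L).*

*Proof.* The inequalities follow by averaging Lemmas 1 and 4 and the trivial bound $s_c\le d_{1,c}\wedge d_{2,c}$. Sharpness of (4) is Lemma 5(ii).

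For the last statement, let $T_1=T_2\wedge T'$, where $T'$ is independent of $T_2$ and has cumulative hazard $\Lambda_1-\Lambda_2$. Then (L) holds with equality, so $\kappa=\underline\kappa$ by Lemma 4.

Next, take $T_1$ and $T_2$ to be the quantile transforms of one uniform variable. This law satisfies $T_1\le T_2$ and (L), as in Lemma 5, and has $\kappa=\overline\kappa$ by Lemma 1. Mixtures of the two laws keep the marginals and (L), and they give all intermediate values. ∎

**Corollary 2.** *Let $r$ be the lower bound for $\rho$ in (2), (3) or (4), and let $\hat r$ be its value at the observed weighted counts. Suppose that the elementary hypotheses are tested at asymptotic level $\alpha$. Suppose also that, whenever $H_{0,\mathrm{global}}$ is true,*

- *the assumptions of the chosen bound hold;*
- *the cutoffs converge in probability to $t_1$ and $t_2$;*
- *the expansion (1) holds, and the log-rank variance estimators are consistent.*

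*Then the closed test with local levels $\alpha_1$ and $\ell(\hat r)$ for the intersection hypothesis has asymptotic FWER at most $\alpha$.*

*Conversely, for any counts with $s>0$, there is a model in the same class for which every local level above $\ell(r)$ makes the limiting probability in (6) exceed $\alpha$.*

*Proof.* By the closure principle, only the intersection test needs to be considered. The weighted counts $d_1,d_2,s,b$ are monotone in the cutoffs. Their expectations are continuous in the cutoffs because $S_1$ and $S_2$ are continuous. Sandwiching the random cutoffs between $t_k-\varepsilon$ and $t_k+\varepsilon$ and applying the law of large numbers shows that the observed counts, divided by $n$, are consistent. Hence $\hat r\to r$ in probability.

By (1), the central limit theorem and Slutsky's lemma, the rejection probability converges to
$$\mathbb P_\rho\big[G_1\le\Phi^{-1}(\alpha_1)\ \text{ or }\ G_2\le\Phi^{-1}(\ell(r))\big].$$
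This is at most $\alpha$, because $\rho\ge r$ and $\ell$ is increasing.

Theorems 1–3 provide a model with the given counts and $\rho=r$. For that model the probability equals $\alpha$ at the local level $\ell(r)$ and exceeds $\alpha$ at any larger one. ∎
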